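# Aufbau solutions of the Hartree-Fock equations are almost ground states

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence theorems for SCF algorithms lead to solutions of the Hartree-Fock equations that obey the *aufbau* principle, but do not say how far their energy is from the minimum. This paper bounds that distance in the general Hartree-Fock model. For a neutral molecule or positive ion of total nuclear charge $Z$, with nuclei of charge at least one and at least one bohr apart, the energy error of every aufbau solution, in every basis, is at most twice the basis set error plus $CZ\log^7(Z+2)$. For neutral atoms the last term can be replaced by $CZ^{1-c}$, where $c>0$. In a complete basis, all the aufbau solutions of a heavy neutral atom thus have asymptotically the same energy per electron. The Optimal Damping Algorithm reaches this accuracy from any initial guess, with a remainder $O(1/k)$ after $k$ steps and without any gap assumption.

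## 1 Introduction

The Hartree-Fock (HF) ground state is the global minimizer of a nonconvex functional. Self-Consistent Field (SCF) algorithms look for something weaker: a density matrix that fills the lowest levels of its own Fock operator. Such a matrix is called an *aufbau solution*.

Cancès and Le Bris [5, 6] and Cancès [3] showed, under a uniform gap assumption, that the Roothaan algorithm approaches aufbau solutions or oscillates, and that the Optimal Damping Algorithm (ODA) always approaches aufbau solutions. Convergence of whole sequences and local rates were later obtained for several algorithms in [15, 4]. As stressed in [3, section 3], this kind of analysis leaves open whether the computed state has anything to do with a minimizer.

The obstacles are real. The HF equations have infinitely many solutions [20], and the minimization problem is NP-hard for general two-body interactions [22]. Uniqueness is known for closed-shell atoms whose nuclear charge is large compared with the number of electrons [12]. Semidefinite programming can certify global optimality in individual cases [24]. The only general a priori bound known to us is the elementary one: the functional is convex apart from the exchange term, so the error is at most of the order $Z^{5/3}$ of that term. This does not even guarantee that an SCF calculation gets the exchange energy right.

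Our first aim is to prove that the aufbau condition alone forces the energy to be nearly minimal. For neutral molecules and positive ions with nuclear charges at least one and separated nuclei, Theorem 1 replaces $Z^{5/3}$ by $Z\log^7(Z+2)$, up to twice the basis set error. It also shows that the slope which the ODA computes at each step bounds the distance to the *global* minimum, up to the same terms. Theorem 3 deduces a global guarantee for the ODA.

Our second aim is to go below the order $Z$. For neutral atoms, Theorem 2 gives the bound $Z^{1-c}$. The error of the HF model itself is known to be $o(Z^{5/3})$ [1] and is predicted to be of order $Z\log Z$ [14]. The cost of converging to the wrong aufbau solution is thus negligible on the predicted scale of the correlation energy. These are large-charge results, and the constants are not computed.

Several tools are borrowed. The comparison of the exchange term with the absolute value of a one-body Hamiltonian comes from Bach, Barbaroux, Helffer and Siedentop [2]. Gontier, Hainzl and Lewin [11] used it for the homogeneous electron gas, and theirs is the closest earlier work. Here the Hamiltonian is an unknown, nonlocal Fock operator with Coulomb singularities. We study it with Morawetz multipliers, in the spirit of [21], on a stopping-time scale of the kind used in [8, 13]. Related estimates for trapped Hartree systems appear in [7]. Theorem 2 also uses the computer-assisted aperiodicity theorem of Fefferman and Seco [9].

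Section 2 fixes the setting. Section 3 states the theorems and reduces them to one inequality. Section 4 contains the local estimates, and sections 5 and 6 prove the inequality for molecules and for atoms.

## 2 The Hartree-Fock model and its aufbau solutions

Consider $M$ nuclei with charges $z_j\ge1$ at distinct points $R_j$, and $N$ electrons, where $1\le N\le Z=\sum_jz_j$. On $L^2(\mathbb R^3;\mathbb C^2)$ let

$$h=-\tfrac12\Delta-V,\qquad V(x)=\sum_j\frac{z_j}{|x-R_j|}.$$

The set of pseudo-density matrices is

$$\widetilde{\mathcal P}=\{0\le D\le1,\quad \operatorname{Tr}D=N,\quad t(D):=\operatorname{Tr}(-\Delta D)<\infty\}.$$

With $\rho_D$ the density of $D$, the HF energy is $E(D)=\operatorname{Tr}(hD)+J(D)-X(D)$, where

$$J(D)=\frac12\iint\frac{\rho_D(x)\rho_D(y)}{|x-y|},\qquad X(D)=\frac12\iint\frac{|D(x,y)|^2}{|x-y|}.$$

Both are nonnegative quadratic forms, and we also apply $J$ directly to densities. The Fock operator is $F(D)=h+\rho_D*|x|^{-1}-K_D$, where $K_D$ has kernel $D(x,y)/|x-y|$. One has

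$$E(D+\delta)=E(D)+\operatorname{Tr}(F(D)\delta)+J(\delta)-X(\delta).\tag{1}$$

The letters $C,c$ and the symbols $\lesssim$, $\asymp$ refer to positive absolute constants, and $L=\log(Z+2)$. For $0\le D\le1$ with $\operatorname{Tr}D\le Z$, we have $K_D\ge0$, $F(D)\ge h$ and $X(D)\le J(D)$. The Lieb-Thirring inequality $\int\rho_D^{5/3}\lesssim t(D)$ [19], with those of Hölder and Hardy, gives

$$\rho_D*|x|^{-1}\lesssim Z^{1/6}t(D)^{1/2},\qquad X(D)\lesssim (Z\,t(D))^{1/2},\qquad \operatorname{Tr}(hD)\ge\tfrac14t(D)-CZ^{7/3}.\tag{2}$$

Let $\mathcal V\subset H^1$ be a finite-dimensional space of dimension at least $N$, and let $\widetilde{\mathcal P}_{\mathcal V}$ consist of the $D\in\widetilde{\mathcal P}$ with range in $\mathcal V$. We also allow the complete basis, for which $\widetilde{\mathcal P}_{\mathcal V}=\widetilde{\mathcal P}$. Put

$$\mathcal E=\inf_{\widetilde{\mathcal P}}E,\qquad \mathcal E_{\mathcal V}=\inf_{\widetilde{\mathcal P}_{\mathcal V}}E,\qquad \sigma(D)=\sup_{D'\in\widetilde{\mathcal P}_{\mathcal V}}\operatorname{Tr}\big(F(D)(D-D')\big).$$

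By Lieb's principle [16], restricting the infima to projectors does not change them. The difference $\mathcal E_{\mathcal V}-\mathcal E$ is the basis set error. We call $D\in\widetilde{\mathcal P}_{\mathcal V}$ an *aufbau solution* if $\sigma(D)=0$. For projectors this is the usual notion, and fractional occupation of the Fermi level is also allowed.

All states will be compared with one *reference state* $D_*$. We take a minimizer of $E$ on $\{0\le D\le1,\ \operatorname{Tr}D\le N\}$. For an atom, we minimize only over the operators that commute with spatial rotations. In both cases a minimizer exists by (2) and weak lower semicontinuity, as in [18]: Fatou's lemma applies to $J-X$, whose integrand is nonnegative. Since missing charge can be placed at infinity, $E(D_*)\ge\mathcal E$.

The state $D_*$ minimizes $\operatorname{Tr}(F(D_*)D)$ on the whole set above. In the atomic case this follows by averaging $D$ over rotations. Hence there is $\mu\le0$ such that $H=F(D_*)-\mu$ satisfies

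$$\mathbb 1(H<0)\le D_*\le\mathbb 1(H\le0),\qquad \mu\,(N-\operatorname{Tr}D_*)=0.\tag{3}$$

From now on $\rho=\rho_{D_*}$ and $K=K_{D_*}$, so that

$$H=-\tfrac12\Delta-W-K,\qquad W=V-\rho*|x|^{-1}+\mu\le V.$$

We can write $D_*=\sum n_i|\phi_i\rangle\langle\phi_i|$ with eigenfunctions $\phi_i$ of $H$ whose eigenvalues are nonpositive. They are bounded in $H^2$, so $\rho$ is bounded and continuous.

## 3 How far from the ground state can an SCF algorithm stop?

Let $d_j$ be the distance from $R_j$ to the nearest other nucleus, with $d_1=\infty$ for an atom, and set

$$\mathcal Z=Z+\sum_j\min(Z,d_j^{-3}).$$

Always $\mathcal Z\le(M+1)Z$. If $d_j\ge z_j^{-1/3}$ for all $j$, then $\mathcal Z\le2Z$.

**Theorem 1.** *Let $z_j\ge1$, $N\le Z$ and $\mathcal R=C\mathcal ZL^7$. For every $\mathcal V$ and all $D,D'\in\widetilde{\mathcal P}_{\mathcal V}$,*

$$E(D)-\mathcal E+J(D-D')\le2\sigma(D)+2\big(E(D')-\mathcal E\big)+\mathcal R.\tag{4}$$

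*In particular, every aufbau solution satisfies $E(D)-\mathcal E\le2(\mathcal E_{\mathcal V}-\mathcal E)+\mathcal R$.*

**Theorem 2.** *For a neutral atom ($M=1$, $N=Z$), the same statements hold with $\mathcal R=CZ^{1-c}$, where $c>0$ is an absolute constant.*

The term $J(D-D')$ gives an approximate uniqueness of the density. In the complete basis, the density of any aufbau solution is within $\mathcal R$, in Coulomb energy, of the density of any ground state.

The ODA chooses a projector $D_{k+1}\in\widetilde{\mathcal P}_{\mathcal V}$ minimizing $\operatorname{Tr}(F(\widetilde D_k)D)$. It then takes for $\widetilde D_{k+1}$ a minimizer of $E$ on the segment $[\widetilde D_k,D_{k+1}]$. The initial slope on this segment is $-\sigma(\widetilde D_k)$.

**Theorem 3.** *Let $\mathcal V$ be finite-dimensional, and let the system and $\mathcal R$ be as in Theorem 1 or 2. For any initial guess $\widetilde D_0\in\widetilde{\mathcal P}_{\mathcal V}$, any way of breaking ties, and all $k\ge1$,*

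$$E(\widetilde D_k)-\mathcal E\le2(\mathcal E_{\mathcal V}-\mathcal E)+\mathcal R+\frac{CA_0}{k},\qquad A_0=Z^{7/3}+\max(E(\widetilde D_0),0).$$

By [16], there is a projector with range in $\mathcal V$ whose energy is at most $E(\widetilde D_k)$. The three theorems rest on the following lemma, whose proof occupies sections 4 to 6.

**Lemma 1.** *For $D\in\widetilde{\mathcal P}$, let $\delta=D-D_*$ and $T=\operatorname{Tr}(F(D_*)\delta)\ge0$. Then*

$$X(\delta)\le\tfrac18T+\mathcal R_0,$$

*where $\mathcal R_0=C\mathcal ZL^7$ in general, and $\mathcal R_0=CZ^{1-c}$ for a neutral atom.*

*Proof of Theorems 1 and 2.* Write $g=E(D)-\mathcal E$ and $g'=E(D')-\mathcal E$. By (1) and Lemma 1,

$$g\ge E(D)-E(D_*)\ge T-X(\delta)\ge7X(\delta)-8\mathcal R_0.$$

The same holds for $D'$, so $X(D-D')\le\frac27(g+g')+5\mathcal R_0$. Expanding (1) around $D$ gives

$$g'-g\ge-\sigma(D)+J(D-D')-X(D-D').$$

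Thus $\frac57g+J(D-D')\le\sigma(D)+\frac97g'+5\mathcal R_0$, which implies (4) with $\mathcal R=7\mathcal R_0$. ♢

*Proof of Theorem 3.* The energy does not increase, so (2) gives $t(\widetilde D_k)+J(\widetilde D_k)\lesssim A_0$. Moreover

$$\operatorname{Tr}(hD_{k+1})\le\operatorname{Tr}(F(\widetilde D_k)D_{k+1})\le\operatorname{Tr}(F(\widetilde D_k)\widetilde D_k)\le CA_0.$$

By (2) again, $J(D_{k+1}-\widetilde D_k)\le C_1A_0$. Let $a_k=E(\widetilde D_k)-\mathcal E-2(\mathcal E_{\mathcal V}-\mathcal E)-\mathcal R$. Then $\sigma(\widetilde D_k)\ge a_k/2$ by (4), and (1) yields

$$a_{k+1}\le(1-\lambda/2)a_k+C_1A_0\lambda^2\qquad(0\le\lambda\le1).$$

This is the Frank-Wolfe recursion [10]. The choice $\lambda=4/(k+4)$ gives $a_k\le CA_0/(k+4)$ by induction. ♢

**Remark.** A fixed point $D$ of the level-shifting algorithm with shift $b$ minimizes $\operatorname{Tr}((F(D)-bD)D')$ over $D'$. Hence $\sigma(D)\le bN$, and the shift adds at most $2b$ per electron to the error bound. ♢

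**Remark.** First-order perturbation theory shows why Theorem 2 cannot extend to all ions. Take an atom with $N=3$, and minimize over two even orbitals and one odd orbital. As $Z\to\infty$ the solution approaches a configuration $1s^22p$, which lies $\frac{464}{6561}Z+o(Z)$ above the ground state. The repulsion of the $2p$ electron raises the empty $2p$ levels, and raises the empty $2s$ levels by at least $\frac{17}{128}Z+o(Z)$. Since $\frac{17}{128}>\frac{464}{6561}$, this is an aufbau solution for large $Z$. ♢

## 4 The Fock operator near the Fermi level

We first attach a length and a momentum to each point. A ball $B$ of radius $t$ is *admissible* if

$$\text{(Q)}\quad t\int_BW_+^2\le1\qquad\text{or}\qquad\text{(C)}\quad0<\sup_BW\le\min\big(2\inf_BW,\ t^{-4}\big).$$

Let $\theta=c_0L^{-2}$. The small absolute constant $c_0\le1$ is fixed by the proofs of Lemmas 4 and 5, and the constants used to choose it do not depend on it. Let $s(x)$ be the largest $t\le\theta$ such that the open ball $B(x,t)$ is admissible, and put

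$$p(x)^2=s(x)^{-2}+\Big(s(x)^{-3}\int_{B(x,s(x))}W_+^2\Big)^{1/2},\qquad\Omega=\{s<\theta\}.$$

Call $x$ *quantum* if $B(x,s(x))$ satisfies (Q), in which case $p\asymp1/s$. Otherwise $x$ is *classical*: the ball satisfies (C), contains no nucleus, and $W\asymp p(x)^2$ on it. Since $\|V\|_{L^2(B(x,t))}\le Z\sqrt{4\pi t}$, in both cases

$$s\ge\min\Big(\theta,\frac1{4Z}\Big),\qquad s^{-1}\le p\lesssim s^{-2},\qquad p^2\lesssim s^{-2}+\frac Zs,\qquad\|W_+\|_{L^2(B(x,1/p))}\lesssim p^{1/2}.\tag{5}$$

Sub-balls of admissible balls are admissible, so $s$ is 1-Lipschitz. If $|x-y|\le s(x)/2$, the balls attached to $x$ and $y$ both contain $B(y,s(x)/2)$. It follows that $s(y)\asymp s(x)$ and $p(y)\asymp p(x)$. Finally,

$$m\ge\theta^{-2}\ \text{ and }\ W\le m\text{ on }B(x,m^{-1/2})\quad\Longrightarrow\quad p(x)^2\lesssim m,\tag{6}$$

because $B(x,\frac12m^{-1/2})$ then satisfies (Q).

The proofs of the next two lemmas are given at the end of the section.

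**Lemma 2.** *One has $\rho\lesssim p^3$. For every measurable set $S$, $\|\mathbb 1_SK\|\lesssim(\sup_S\rho)^{1/3}$.*

**Lemma 3.** *Fix $y$ and write $s=s(y)$, $p=p(y)$. Let $\|u\|\le1$ and $\|Hu\|\le e$, where $e\ge p/s$.*

1. *If $e=p/s$, then $|u(y)|^2\lesssim p^2s^{-1}\|u\|_{L^2(B(y,s/2))}^{1/2}$.*
2. *The integral $\int|u(x)|^2|x-y|^{-1}dx$ is at most $CLe/p$ if $e\le p^2$, and at most $C\sqrt e$ if $e\ge p^2$.*

The density at $y$ of the projector onto a subspace is at most twice the supremum of $|u(y)|^2$ over its unit vectors. So if $\Pi\le\mathbb 1(|H|\le p/s)$ is a projector,

$$\rho_\Pi(y)\lesssim p^2s^{-1}\,\|\mathbb 1_{B(y,s/2)}\Pi\|^{1/2}.\tag{7}$$

Let $e(y)$ be the largest power of two not exceeding $1/(\theta s(y))$. Then $\frac12\theta^{-2}\le e(y)\le p(y)/s(y)$. Define

$$\Pi_y=\mathbb 1(|H|\le e(y)),\qquad\mathcal N=\int_\Omega\frac{\rho_{\Pi_y}(y)}{s(y)}\,dy,\qquad I=\int_\Omega\frac{p^2}{s^2}.$$

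By (7), $\mathcal N\lesssim I$. The number $\mathcal N$ is a weighted count of the states near the Fermi level, and it controls the lack of convexity.

**Lemma 4.** *With the notation of Lemma 1,*

$$X(\delta)\le\tfrac18T+CL\,\mathcal N+CL^3\Big(N-\int_\Omega\rho\Big).$$

*Proof.* Let $P_\pm=\mathbb 1(\pm H>0)$. By (3), we have $T=\operatorname{Tr}(H\delta)$, $P_+\delta^2P_+\le P_+DP_+$ and $P_-\delta^2P_-\le P_-(1-D)P_-$. Therefore

$$\operatorname{Tr}(|H|\delta^2)\le\operatorname{Tr}(|H|P_+D)+\operatorname{Tr}(|H|P_-(1-D))=T.\tag{8}$$

Fix $y$ and put $e_j=2^jp/s$. Split a function $u$ into its spectral components $u_0$, where $|H|\le e_0$, and $u_j$, where $e_{j-1}<|H|\le e_j$. Lemma 3 gives

$$\big\||\cdot-y|^{-1/2}u\big\|\lesssim\Big(\frac Ls\Big)^{1/2}\|u_0\|+\sum_{j\ge1,\ e_j\le p^2}\Big(\frac{Le_j}p\Big)^{1/2}\|u_j\|+\sum_{e_j>p^2}e_j^{1/4}\|u_j\|.$$

The first sum has $O(L)$ terms by (5). Since $1/p\le\theta$, Cauchy-Schwarz yields the form inequality

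$$|\cdot-y|^{-1}\le CL^2\theta\,|H|+CL/s(y).$$

Apply it to the columns of $\delta(\cdot,y)$, integrate in $y$, and use (8):

$$X(\delta)\le Cc_0T+CL\int_\Omega\frac{\rho_{\delta^2}}s+CL\theta^{-1}\operatorname{Tr}\delta^2.\tag{9}$$

Let $Q_j=\mathbb 1(2^j<|H|\le2^{j+1})$, so that $1=\Pi_y+\sum_{2^j\ge e(y)}Q_j$. The triangle inequality, Cauchy-Schwarz and $\delta^2\le1$ give

$$\rho_{\delta^2}(y)\le2\rho_{\Pi_y}(y)+\frac C{e(y)}\sum_j2^j\rho_{Q_j\delta^2Q_j}(y).$$

The last sum has integral at most $T$. Hence $\int_\Omega\rho_{\delta^2}/s\le2\mathcal N+C\theta T$.

Next, $\operatorname{Tr}\delta^2\le N-\operatorname{Tr}D_*+2\operatorname{Tr}(D_*(1-D))$. With $e=\frac12\theta^{-2}$, the identity in (8) gives

$$\operatorname{Tr}(D_*(1-D))\le\frac Te+\operatorname{Tr}\big(D_*\mathbb 1(|H|\le e)\big)\le2\theta^2T+\theta\mathcal N+\int_{\mathbb R^3\setminus\Omega}\rho.$$

Insert these bounds in (9). The coefficient of $T$ is at most $Cc_0$, which is below $1/8$ for small $c_0$. ♢

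Write $\langle f\rangle_B$ for the mean of $f$ on $B$. The remaining proofs use the sub-mean value inequality: if $f$ is continuous and $-\Delta f\le g$ with $g\ge0$, then

$$f(y)\le\langle f\rangle_{B(y,a)}+Ca^{1/2}\|g\|_{L^2(B(y,a))}.\tag{10}$$

*Proof of Lemma 2.* The number $A=\sup\rho/p^3$ is finite, and we may assume $A\ge1$. Fix $y$, write $p=p(y)$, $s=s(y)$, and put $\kappa=A^{1/6}p$. On $B(y,s/2)$ we have $\rho\lesssim Ap^3$.

Recall that $|D_*(x,x')|^2\le\rho(x)\rho(x')$ and $\int|D_*(x,x')|^2dx'\le\rho(x)$. Splitting at $|x-x'|=(4A^{1/3}p)^{-1}$ gives, for $x\in B(y,s/4)$,

$$\int\frac{|D_*(x,x')|^2}{|x-x'|}\,dx'\lesssim A^{1/3}p\,\rho(x)\le\kappa^2\rho(x).$$

On this ball, the eigenvalue equations therefore imply

$$-\tfrac14\Delta\rho+\tfrac12\sum_in_i|\nabla\phi_i|^2\le(W_++C\kappa^2)\rho.\tag{11}$$

Let $a=\varepsilon/\kappa$ with $\varepsilon\le1/8$. Take a cutoff $\chi$ equal to 1 on $B(y,a)$ and supported in $B(y,2a)$. Testing (11) with $\chi^2$ and using (5) gives $t(\chi D_*\chi)\lesssim Ap^3a$. By the Lieb-Thirring and Hölder inequalities,

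$$\langle\rho\rangle_{B(y,a)}\lesssim(Ap^3a^{-2})^{3/5}=\varepsilon^{-6/5}A^{4/5}p^3.$$

Now (10), (11) and (5) give $\rho(y)/p^3\le C\varepsilon^{-6/5}A^{4/5}+C\varepsilon^{1/2}A$. Choose $\varepsilon$ small and take the supremum over $y$. This proves $A\lesssim1$.

For the second statement, take any $\kappa>0$ and split $K=K_1+K_2$ according to

$$\frac1{|x|}=\frac{e^{-\kappa|x|}}{|x|}+\frac{1-e^{-\kappa|x|}}{|x|}.$$

Cauchy-Schwarz gives $\|\mathbb 1_SK_1\|^2\lesssim\kappa^{-1}\sup_S\rho$. The second function has a positive Fourier transform and equals $\kappa$ at the origin. So $K_2$ is an average of the operators $\kappa e^{i\xi x}D_*e^{-i\xi x}$, and $\|K_2\|\le\kappa$. Optimize over $\kappa$. ♢

*Proof of Lemma 3.* By Lemma 2, the function $-\Delta u-2Wu=2(H+K)u$ has norm $O(e+p)=O(e)$ on $B(y,s/2)$. For $\psi$ supported in $B(y,s)$,

$$\int W_+|\psi|^2\le\tfrac14\|\nabla\psi\|^2+Cp^2\|\psi\|^2.$$

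This is clear at a classical point, and follows from Sobolev's inequality at a quantum point. The usual local energy estimate then gives $\|\nabla u\|_{L^2(B(y,s/4))}\lesssim p+\sqrt e$.

Let $v=\chi u$, where $\chi=1$ on $B(y,s/8)$ and $\chi$ is supported in $B(y,s/4)$. Put $m=\|v\|\le1$. Since $e\ge p/s\ge s^{-2}$,

$$-\Delta v-2Wv=f,\qquad\|f\|\lesssim e.\tag{12}$$

Hardy's inequality bounds the integral in statement 2 by $C(p+\sqrt e)$. This proves statement 2 when $e\ge p^2$, and also when $y$ is quantum.

Suppose that $y$ is quantum and $e=p/s\asymp s^{-2}$. Kato's inequality reads $-\Delta|v|\le2W_+|v|+|f|$. At a maximum point of $|v|$, (10) gives

$$\|v\|_\infty\lesssim a^{-3/2}m+a^{1/2}\big(s^{-1/2}\|v\|_\infty+s^{-2}\big).$$

The choice $a=\varepsilon s\sqrt m$, with $\varepsilon$ small, proves statement 1.

Suppose now that $y$ is classical and $e\le p^2$. On $B(y,s/2)$ we have $W\asymp p^2$ and $\Delta W=4\pi\rho\lesssim p^3$. The interior gradient estimate and (5) give $|\nabla W|\lesssim p^2/s+p^3s\lesssim p^2/s$ on the support of $v$. Testing (12) with $v$ gives $\|\nabla v\|\lesssim p\sqrt m$.

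For a smooth real weight $a$, Morawetz's identity is

$$\int\Big(2\nabla^2a(\nabla v,\nabla\bar v)-\tfrac12\Delta^2a\,|v|^2+2\nabla a\cdot\nabla W\,|v|^2\Big)=\operatorname{Re}\langle f,\,2\nabla a\cdot\nabla v+v\Delta a\rangle.$$

Take $a=(r^2+|x-y|^2)^{1/2}$ with $r>0$. Then $\nabla^2a\ge r^2a^{-3}$, $-\Delta^2a=15r^4a^{-7}$, $|\nabla a|\le1$ and $|\Delta a|\le3/|x-y|$. With Hardy's inequality we obtain

$$\int\big(r^2a^{-3}|\nabla v|^2+r^4a^{-7}|v|^2\big)\lesssim e\|\nabla v\|+\frac{p^2}sm^2\lesssim ep\sqrt m.$$

Letting $r\to0$ proves statement 1. We also get

$$\int_{B(y,2r)}\big(|\nabla v|^2+r^{-2}|v|^2\big)\lesssim rep.$$

For $r\ge1/p$, test (12) with $\zeta^2v$, where $\zeta$ cuts off between $B(y,r)$ and $B(y,2r)$. This gives $p^2\|\zeta v\|^2\lesssim rep+e\|\zeta v\|$, so $\|\zeta v\|^2\lesssim re/p$. Altogether, for all $r>0$,

$$\frac1r\int_{B(y,r)}|v|^2\lesssim\frac ep\min(1,p^2r^2).$$

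Sum over dyadic $r\le s$. The region $|x-y|\ge s/8$ contributes at most $8/s\le8e/p$, and statement 2 follows. ♢

## 5 Molecules

It remains to bound $I$. The idea is that the scale $s$ stops only where there is charge, or where $W$ varies. Set

$$\omega=\big(\min(\max(W,1),50Z^2)\big)^{1/2},\qquad d\nu=(\rho+|\nabla\omega|^2)\,dx.$$

The function $\log\omega^2$ is nonnegative, compactly supported and constant near each nucleus. Testing the equation $-\Delta W=4\pi(\sum_jz_j\delta_{R_j}-\rho)$ against it gives $\int|\nabla\omega|^2\le\pi Z\log(50Z^2)$. Hence

$$\nu(\mathbb R^3)\lesssim ZL.\tag{13}$$

Below, $\lambda B$ denotes the concentric dilate of a ball $B$.

**Lemma 5.** *Let $B=B(x,t)$ with $(100Z)^{-1}\le t\le\theta$, and assume that $10B$ contains no nucleus. Then $2B$ is admissible, or $t\sup_{2B}W\lesssim\nu(8B)$.*

We first use this lemma and then prove it.

*Proof of Lemma 1 in the general case.* We claim that $I\lesssim\mathcal ZL^6$. We may assume that $\Omega$ is nonempty. On $\Omega$ we have $(4Z)^{-1}\le s<\theta$. Decomposing according to the dyadic size of $s$ gives, for every $y$,

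$$\int_{\{x\in\Omega,\ |x-y|<20s(x)\}}s(x)^{-3}\,dx\lesssim L.\tag{14}$$

For $x\in\Omega$ the ball $B(x,2s)$ is not admissible. It violates (Q), so

$$p(x)^2\lesssim\langle W_+^2\rangle_{B(x,2s)}^{1/2}.\tag{15}$$

If $B(x,10s)$ contains no nucleus, Lemma 5 now gives

$$p^2s\lesssim\nu(B(x,8s)).\tag{16}$$

By Fubini's theorem, (13) and (14), these points contribute $O(ZL^2)$ to $I$.

Consider next the points $x\in\Omega$ with $|x-R_j|<10s$. Since $p^2s\lesssim Z$ by (5), they contribute $O(ZL)$. This suffices if $d_j^{-3}>Z$.

Otherwise let $a=\min(d_j/2,\theta)$. The points with $s\ge a/100$ contribute $O(a^{-3})$, because $p^2s\lesssim s^{-3}$. Let $w_j$ be the maximum of $W_+$ on the sphere $|x-R_j|=a/2$. Inside this sphere, the maximum principle gives $W\le z_j/|x-R_j|+w_j$. By (15), $p^2\lesssim z_j/s+w_j$ at the points with $s<a/100$, which therefore contribute $O(Lz_j+aw_j)$.

Apply Lemma 5 to balls $B$ of radius $a/25$ centred on the sphere. If $2B$ is admissible, then $W\lesssim a^{-4}$ at the centre, by subharmonicity in case (Q). Thus

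$$aw_j\lesssim\nu(B(R_j,a))+a^{-3}.$$

The balls $B(R_j,d_j/2)$ are disjoint, $a^{-3}\lesssim d_j^{-3}+L^6$, and $M\le Z$. Summing over $j$ proves the claim. Lemma 4 concludes the proof. ♢

*Proof of Lemma 5.* Let $m=\langle\omega^2\rangle_{8B}$. On $8B$ the function $W$ is subharmonic and at most $50Z^2$. So $W\le\omega^2$ there, and $\sup_{2B}W\lesssim m$.

Assume that $\nu(8B)\le\varepsilon mt$, for a small absolute constant $\varepsilon$, and that $2B$ violates (Q). We show that it satisfies (C). The failure of (Q) gives $mt^2\gtrsim1$, so $m\ge4$ when $c_0$ is small.

Poincaré's inequality gives $\langle|\omega^2-m|\rangle_{8B}\lesssim\sqrt\varepsilon\,m$. Write $W=U-\Phi$ with $\Phi=(\rho\mathbb 1_{8B})*|x|^{-1}\ge0$. Then $U$ is harmonic in $8B$, and $\langle\Phi^2\rangle_{8B}^{1/2}\lesssim\varepsilon m$.

Since $(U-m)_+\le|\omega^2-m|+\Phi$, we have $U\le m+C\sqrt\varepsilon\,m$ on $7B$. At some point of $B$ we have $\omega^2\ge m-C\sqrt\varepsilon\,m>1$, and there $U\ge W=\omega^2$. Harnack's inequality yields

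$$|U-m|\lesssim\sqrt\varepsilon\,m\quad\text{on }6B.$$

In particular $W\le2m$ on $6B$. By (6), applied with a constant multiple of $m$, and by Lemma 2, we get $\rho\lesssim m^{3/2}$ on $5B$ and $\|K\mathbb 1_B\|\lesssim\sqrt m$.

We next prove that

$$\sqrt m\,t^2\lesssim\varepsilon+\theta.\tag{17}$$

Rescale a fixed smooth bump to a normalized function $\psi$ supported in a cube of side $\lambda m^{-1/2}$. Choose the absolute constant $\lambda$ so that $\frac12\|\nabla\psi\|^2\le m/4$. If $\lambda m^{-1/2}>t/10$, then (17) is immediate.

Otherwise $B$ contains at least $cm^{3/2}t^3$ disjoint such cubes. On at least half of them, the root mean square of $\Phi$ is $O(\varepsilon m)$. For these cubes,

$$\langle\psi,H\psi\rangle\le-m/2,\qquad\|H\psi\|\lesssim m.$$

It follows that $\|\mathbb 1(H<0)\psi\|\gtrsim1$, so $\langle\psi,D_*\psi\rangle\gtrsim1$ by (3). Summing over the cubes gives $m^{3/2}t^3\lesssim\int_B\rho\le\varepsilon mt$, which proves (17).

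On $2B$ we now have $\Phi\lesssim m^{3/2}t^2+\varepsilon m\lesssim(\varepsilon+\theta)m$. For small $\varepsilon$ and $c_0$, this and (17) give $\frac34m\le W\le\frac54m\le(2t)^{-4}$ on $2B$. ♢

## 6 Neutral atoms: why the error per electron vanishes

The bound $\mathcal N\lesssim I$ allows about $Z^{2/3}$ states to gather at the Fermi level, as they do in a hydrogenic shell. We now show that screening prevents this in a neutral atom.

Place the nucleus at the origin. By the choice of $D_*$, the potential $W$ is radial. We may assume that $Z$ is large. Put

$$\hbar=Z^{-1/3},\qquad r=|x|/\hbar,\qquad W(x)=Z^{4/3}w(r).$$

Let $E^{TF}$, $\rho^{TF}$ and $Z^{4/3}\varphi(r)$ be the Thomas-Fermi energy, density and potential. We use three known facts.

- **(F1)** [17, 9]. The function $\varphi$ is smooth on $(0,\infty)$, $\varphi\asymp\min(r^{-1},r^{-4})$, and $\rho^{TF}\asymp Z^2\varphi^{3/2}$. At zero, $r\varphi\to1$ and $-r\varphi'/\varphi\to1$. At infinity, $-r\varphi'/\varphi\to4$. The function $2r^2\varphi$ has exactly one critical point, a nondegenerate maximum with value $\lambda_c^2$.
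- **(F2)** (Scott's correction, see [23]). One has $\mathcal E\le E^{TF}+CZ^2$. The sum of the negative eigenvalues of $-\frac12\Delta-Z^{4/3}\varphi$ is at least $E^{TF}+J(\rho^{TF})-CZ^2$.
- **(F3)** (the main theorem of [9]). The action $S_0(\lambda)=\int(2\varphi-\lambda^2/r^2)_+^{1/2}dr$ satisfies $S_0''\le-c<0$ on $(0,\lambda_c)$.

Let $\eta=\hbar^\alpha$, $b=\eta^{-1/10}$ and $\Lambda=[\eta^3,\eta^{-3}]$. We write $f\prec g$, or $f=O_\prec(g)$, if $|f|\le C\eta^{-C}g$ with $C$ independent of $\alpha$. The constant $\alpha>0$ is chosen so small that $C\eta^{-C}\hbar^{1/8}\le\eta$, for large $Z$ and for the finitely many constants $C$ that occur.

The next two lemmas are proved after their application.

**Lemma 6.** *One has $w=1/r+O(1)$ everywhere. On $\Lambda$,*

$$|w-\varphi|+|w'-\varphi'|\prec\hbar^{1/3},\qquad w''\prec1.$$

*Moreover $\|\mathbb 1_{r\in\Lambda}K\|\prec Z^{2/3}$.*

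**Lemma 7.** *The range of $\Pi=\mathbb 1(|H|\le Z^{2/3})$ has a closed subspace of codimension $O(\sqrt\eta\,\hbar^{-2})$ on which*

$$\|\mathbb 1_{1/(2b)\le r\le2b}\,u\|\prec\hbar^{1/2}\|u\|.$$

*Proof of Lemma 1 for neutral atoms.* We split $\mathcal N$ into three regions. Recall that $I\lesssim ZL^6$.

*Outer region, $r\ge b$.* Let $Z'=Z-\int_{r\le b/2}\rho$. Newton's theorem and Lemma 6 give $Z'=-Z(b/2)^2w'(b/2)\lesssim Zb^{-3}$. For $r\ge b/2$ the potential $W$ is nonincreasing, $|\nabla W|\le Z'/|x|^2$ and $W\le Z'/|x|$. Radial integration gives $\nu(\{r\ge b/2\})\lesssim Z'L$.

By (14) and (16), the points with $s\le|x|/20$ contribute $O(Z'L^2)$ to $I$. At the other points $p^2s\lesssim Z^{1/3}+Z'$. Indeed, $p^2s\asymp1/s$ at a quantum point, while $s\le|x|$ and $p^2\asymp W(x)$ at a classical point. By (14), the outer part of $\mathcal N$ is therefore $O(Zb^{-3}L^2)$.

Outside $\Omega$ we have $\rho\lesssim\theta^{-6}$, so also

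$$N-\int_\Omega\rho\lesssim Zb^{-3}+L^{12}.\tag{18}$$

For $r\le2b$, Lemma 6 gives $w=(1+o(1))\varphi$. Thus, if $0<r\le b$, the ball $B(x,c|x|)$ satisfies (C), whereas the ball of radius $\max(|x|,\hbar/b)$ satisfies neither (C) nor (Q). In the two remaining regions we therefore have

$$c|x|\le s(x)\le\max(|x|,\hbar/b).\tag{19}$$

*Inner region, $r\le1/b$.* Let $u$ be a unit vector in the range of $\Pi_y$. We have $e(y)\lesssim ZL^2$, and $\|K\|\lesssim Z$ by (5) and Lemma 2. Choose a constant $r_0$ such that $w\ge3/(4r)$ for $r\le r_0$. Let $v$ be $u$ cut off between $r_0/2$ and $r_0$.

We work in the rescaled variables. The local energy estimate bounds $\hbar\nabla u$ on the cutoff annulus, so

$$-\tfrac12\hbar^2\Delta v-wv=f,\qquad\|f\|\lesssim\hbar L^2.$$

Put $\tau=\frac12\hbar^2\|\nabla v\|^2$ and $P=\int|v|^2/r$. Test the equation with $r\partial_rv+\frac32v$ and with $v$. Since $rw'\ge-1/r$, this gives

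$$\tau-\tfrac12P\le CL^2(\sqrt\tau+1),\qquad\tfrac34P\le\tau+CL^2.$$

Hence $P\lesssim L^4$, and $\|\mathbb 1_{r\le2/b}\,u\|^2\lesssim L^4/b$. By (7) and (19), the inner part of $\mathcal N$ is $O(Lb^{-1/4}I)$.

*Middle region, $1/b\le r\le b$.* Here $e(y)\lesssim L^2bZ^{1/3}$ and $p/s\gtrsim Zb^{-3}$. Thus $\Pi_y\le\Pi\le\mathbb 1(|H|\le p/s)$. Split $\Pi$ according to Lemma 7. By (19), the finite-dimensional part contributes at most

$$C\sqrt\eta\,\hbar^{-2}\cdot b/\hbar=CZ\eta^{2/5}.$$

By (7), the other part contributes $O_\prec(\hbar^{1/4}I)$.

All three contributions are $O(Z^{1-c})$. Lemma 4 and (18) conclude the proof, with a smaller $c$. ♢

*Proof of Lemma 6.* Average an HF minimizer over rotations. The convexity of $J$ and (2) give $E(D_*)\le\mathcal E+CZ^{5/3}$. By (2) again, $X(D_*)\lesssim Z^{5/3}$ and $\rho*|x|^{-1}\lesssim Z^{4/3}$. Furthermore,

$$E(D_*)=\operatorname{Tr}\big((-\tfrac12\Delta-Z^{4/3}\varphi)D_*\big)-J(\rho^{TF})+J(\rho-\rho^{TF})-X(D_*).$$

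So (F2) yields $J(\rho-\rho^{TF})\lesssim Z^2$. With $Q(r)=Z^{-1}\int_{|x|<\hbar r}(\rho-\rho^{TF})$, Newton's theorem turns this into

$$\int_0^\infty\frac{Q^2}{r^2}\,dr\lesssim\hbar,\qquad(w-\varphi)'=\frac Q{r^2},\qquad|w-\varphi-\mu Z^{-4/3}|\lesssim(\hbar/r)^{1/2}.\tag{20}$$

To bound $\mu$, let $R=\hbar^{-1/10}$. Each of the intervals $[2R,3R]$ and $[4R,5R]$ contains a point where $|Q|\lesssim(R\hbar)^{1/2}=o(R^{-3})$. Hence $\rho$ has mass at least $cZR^{-3}$ in $\{2R\le r\le5R\}$.

If $w\le0$ held on $[R,\infty)$, then (6) with $m=(R\hbar)^{-2}$ and Lemma 2 would bound this mass by a constant. So $w>0$ somewhere on $[R,\infty)$, and (20) gives $|\mu|Z^{-4/3}\lesssim\hbar^{2/5}$. This proves both estimates on $w$ itself.

Since $W\le Z/|x|$, (6) and Lemma 2 give $\rho\lesssim(Z/|x|)^{3/2}$ for $r\in\Lambda$. The bounds on $w''$ and $K$ follow, and so does $Q'\prec1$. Together with (20), the last bound gives $Q\prec\hbar^{1/3}$. ♢

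*Proof of Lemma 7.* Let $u$ be a unit vector in the range of $\Pi$. After rescaling, expand it in spherical harmonics and spin components, with radial coefficients $g(r)/r$. For angular momentum $l$,

$$-\hbar^2g''-q_lg=f,\qquad q_l=2w-\lambda_l^2/r^2,\qquad\lambda_l=\hbar\sqrt{l(l+1)}.$$

Summing over all channels, $\sum\|g\|^2=1$, and $\sum\|f\|_{L^2(\Lambda)}^2\prec\hbar^4$ by Lemma 6. We define the subspace by continuous linear conditions on the functions $g$.

*Step 1: channels with $\lambda_l<\eta$.* Impose $g(1)=g'(1)=0$. These are $O(\eta^2\hbar^{-2})$ conditions. On $[1/(2b),2b]$ we have $q_l\asymp\varphi$ and $|q_l'|\lesssim q_l/r$. Gronwall's lemma for $\hbar^2|g'|^2+q_l|g|^2$ then bounds the norm of $g$ on this interval by $O_\prec(\hbar^{-1}\|f\|_{L^2(\Lambda)})$, which suffices.

*Step 2: channels with $\lambda_l\ge\eta$.* In $\Lambda$ we have $q_l\le0$ for $r\le8\eta^3$ and for $r\ge\eta^{-3}/8$. Take a cutoff $\zeta$ equal to 1 on $[4\eta^3,\eta^{-3}/4]$ and supported in $[2\eta^3,\eta^{-3}/2]$. Take a second cutoff $\chi$, equal to 1 on the support of $\zeta'$ and supported in those two end zones. Testing the equation with $\chi^2g$ gives

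$$\hbar^2\|(\chi g)'\|^2\le\|f\|_{L^2(\Lambda)}\|g\|+\hbar^2\|\chi'g\|^2.$$

Let $h_l=-\hbar^2\partial_r^2-q_l$ on $\Lambda$, with Dirichlet conditions. It follows that $\sum\|h_l(\zeta g)\|^2\prec\hbar^4$.

Call an eigenvalue of $h_l$ *resonant* if its modulus is at most $\hbar^{3/2}$, and let $n_l$ be the number of these. Require $\zeta g$ to be orthogonal to the corresponding eigenfunctions. Then $\sum\|\zeta g\|^2\prec\hbar$, as desired.

This imposes $\sum_l2(2l+1)n_l$ conditions. Since $n_l=0$ when $\lambda_l\ge2\lambda_c$, it remains to prove

$$\sum_{\lambda_l\ge\eta}n_l\lesssim\sqrt\eta/\hbar.\tag{21}$$

*Step 3: nearly circular orbits, $\lambda_l>\lambda_c-\eta$.* Here $h_{l+1}-h_l\ge c\hbar\eta^6>2\hbar^{3/2}$. So the $n$-th eigenvalue is resonant for at most one such $l$. Also, $q_l+\hbar^{3/2}$ is at most $C\eta$, and is negative outside a fixed bounded interval. By Sturm comparison, only the indices $n\lesssim1+\sqrt\eta/\hbar$ can be resonant. These channels therefore satisfy (21).

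*Step 4: a quantization rule.* Let $\eta\le\lambda\le\lambda_c-\eta$ and $|\epsilon|\le\hbar^{3/2}$, and put $q=2w+\epsilon-\lambda^2/r^2$. By (F1) and Lemma 6, $q$ has exactly two zeros $r_-<r_+$ in $\Lambda$. They lie within $O_\prec(\hbar^{1/3})$ of the zeros of $2\varphi-\lambda^2/r^2$, and

$$\operatorname{dist}(r,\{r_-,r_+\})\prec|q(r)|,\qquad|q|+|q'|+|q''|\prec1.$$

The action $S(\epsilon,\lambda)=\int_{r_-}^{r_+}\sqrt q\,dr$ then satisfies

$$\partial_\epsilon S\prec1,\qquad\partial_\lambda S\prec1,\qquad\partial_\lambda S-S_0'(\lambda)\prec\hbar^{1/8}.\tag{22}$$

For the last bound, use $\partial_\lambda S=-\int\lambda r^{-2}q^{-1/2}dr$. The $\hbar^{1/4}$-neighbourhoods of $r_\pm$ contribute $O_\prec(\hbar^{1/8})$ to either integral. Elsewhere the two integrals differ by $O_\prec(\hbar^{1/3-1/8})$.

We claim the Bohr-Sommerfeld rule: if $-\hbar^2g''=qg$ has a nonzero Dirichlet solution on $\Lambda$ with $n$ interior zeros, then

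$$S(\epsilon,\lambda)/\hbar=\pi\big(n+\tfrac12\big)+O_\prec(\hbar^{1/8}).\tag{23}$$

Since only two derivatives of $q$ are controlled, we give the argument. In the variable $t=(q'(r_-)/\hbar^2)^{1/3}(r-r_-)$, the equation becomes

$$g_{tt}+\big(t+O_\prec(\hbar^{2/3}t^2)\big)g=0.$$

Put $t_0=\hbar^{-1/12}$. To the left of $r_-$, we may take $g$ and $g_t$ positive and increasing, with $g+g_t=1$ at $t=0$. Integrate the derivative of the Wronskian of $g$ and $\operatorname{Ai}(-t)$ over $[-t_0,0]$. By the decay of the Airy function, this Wronskian is $O_\prec(\hbar^{2/3})$ at $t=0$.

The functions $\operatorname{Ai}(-t)$ and $\operatorname{Bi}(-t)$ are bounded for $t\ge0$. By variation of constants, the coordinates of $(g,g_t)$ in this basis are $(\gamma,0)+O_\prec(\hbar^{2/3}t_0^3)$ throughout $[0,t_0]$, with $\gamma\asymp1$.

Define a continuous angle by $\tan\vartheta=\sqrt q\,g/(\hbar g')$ and $\vartheta(r_-)=0$. At the point $r$ where $t=t_0$, the Airy asymptotics give

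$$\vartheta(r)=\hbar^{-1}\int_{r_-}^r\sqrt q+\frac\pi4+O_\prec(t_0^{-3/2}).$$

The symmetric formula holds for $(n+1)\pi-\vartheta$ near $r_+$. Between the two matching points,

$$\vartheta'=\frac{\sqrt q}\hbar+\frac{q'}{4q}\sin2\vartheta.$$

One integration by parts bounds the integral of the last term by

$$C\hbar\Big(\sup\frac{|q'|}{q^{3/2}}+\int\frac{|q''|}{q^{3/2}}+\int\frac{|q'|^2}{q^{5/2}}\Big)\prec t_0^{-3/2}=\hbar^{1/8}.$$

This proves (23).

*Step 5: resonances with $\eta\le\lambda_l\le\lambda_c-\eta$.* Distinct eigenvalues of $h_l$ have distinct numbers of zeros. So (22) and (23) give $n_l\le1$.

Suppose that $l<l'\le l+1/\eta$ are both resonant and in this range. Subtract their quantization rules, and use (22) and the mean value theorem. For some $\lambda\in[\lambda_l,\lambda_{l'}]$,

$$\operatorname{dist}\big((l'-l)S_0'(\lambda),\ \pi\mathbb Z\big)\prec\hbar^{1/8}.$$

Thus $S_0'(\lambda)/\pi$ is within $O_\prec(\hbar^{1/8})$ of a fraction with denominator at most $1/\eta$. Since $S_0'\prec1$, there are $O_\prec(1)$ relevant fractions. By (F3), each one confines $\lambda$ to an interval of length $O_\prec(\hbar^{1/8})$. This accounts for $O_\prec(\hbar^{-7/8})$ values of $l$, hence for at most $\eta/\hbar$ values.

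The other resonant $l$ are more than $1/\eta$ apart, so there are $O(\eta/\hbar)$ of them. This proves (21). ♢
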